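\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NFL}{\ensuremath{\mathrm{NFL}_\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{examples}[theorem]{Examples}

\begin{document}

\title{No-Free-Lunch at Finite Resolution:\\
A Sharp Moment Threshold for Random Polynomials of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alabert, Berti, Caballero and Ferrante proved that a measurable second-order random function on
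$[0,1]$ on which all search algorithms perform alike is constant. Their argument needs evaluations
at arbitrarily close points. We ask what survives when we compare only algorithms whose evaluation
points are at least $\delta$ apart, for a fixed $0<\delta<1/2$, and the function is a random
polynomial of bounded degree. With a finite first moment, the function must still be constant. For
every $0\le p<1$, however, we construct an almost surely non-constant random polynomial with finite
$p$-th moment on which all these algorithms, adaptive or not, observe values with exactly the same
law. The least degree for which this can happen lies between $(1/\delta-1)^2/(1-p)$ and
$\delta^{-c}/(1-p)$, where $c$ is an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:Intro}

The \emph{No-Free-Lunch} (NFL) theorem of Wolpert and Macready \cite{WM} concerns a function drawn
uniformly among all maps between two finite sets. It says that the values seen by a search
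algorithm that never repeats a point have a law which does not depend on the algorithm. Schumacher,
Vose and Whitley \cite{SVW} and Igel and Toussaint \cite{IT} identified the other finite models
with this property.

On a continuous domain the answer depends on how the function is modelled. NFL statements hold in
the set-theoretic framework of Rowe, Vose and Wright \cite{RVW} and in the modified probabilistic
framework of Lockett and Miikkulainen \cite{LM}. For jointly measurable stochastic processes, Auger
and Teytaud \cite{AT} obtained a negative result. Alabert, Berti, Caballero and Ferrante
\cite{ABCF} then proved that a measurable process on $[0,1]$ with second-order moments and the NFL
property is constant, and that a measurable process with independent values is deterministic at
almost every point.

The proof of the first of these two theorems compares $f(s)$ with $f(s+t)$ as $t\to0$. It therefore
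does not separate algorithms that keep their evaluation points at least a fixed distance $\delta$
apart. Our aim is to find how far the theorem extends to such algorithms. The question bears on a
disagreement about the relevance of the continuum: \cite{ABCF} appeals to arbitrary-precision
arithmetic, whereas McDermott \cite{McD} sets the continuum aside, in part because actual searches
are effectively discrete. Our algorithms lie in between. They may evaluate the function at any real
point, but not at two points that are too close.

Some rigidity has to be assumed, since there are smooth Gaussian processes whose values are
independent at distance $\delta$. We consider random polynomials of bounded degree, for which
finitely many values determine the whole function. Let $d^*(\delta,p)$ be the least degree of a
non-constant model of this kind, with finite $p$-th moment, on which all $\delta$-separated
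algorithms perform alike. Our main result, Corollary \ref{cor:main}, is that for $0<\delta<1/2$ no
such model exists if $p\ge1$, while
\begin{equation}\label{eq:main}
\frac{(\lceil1/\delta\rceil-1)^2}{1-p}\;<\;d^*(\delta,p)\;\le\;\frac{\delta^{-c}}{1-p}
\qquad\text{if }0\le p<1,
\end{equation}
where $c$ is an absolute constant. The case $p=0$ means that no moment is assumed.

The moment hypothesis, regarded as a technicality in \cite{ABCF}, thus becomes decisive. When all
algorithms are allowed it can be removed by applying the theorem of \cite{ABCF} to $\arctan f$. At
resolution $\delta$, and for polynomials, it can be lowered from the second moment to the first, and
no further. The theorem on independent values behaves differently: we show that for polynomials it
extends to resolution $\delta$ with no moment hypothesis at all. We know of no earlier example of a
probability law on non-constant polynomials of bounded degree with an exact NFL property of this
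kind.

Most of the work goes into the upper bound in (\ref{eq:main}), which is proved with a stable random
polynomial. Its starting point is an idea of Schneider \cite{Sch}, developed for general exponents
by Koldobsky \cite{Kol}: a small smooth perturbation of a Euclidean norm still embeds in
$L_\alpha$. Marcus \cite{Mar} found a different instance of the flexibility of multivariate laws
below index one. A single perturbation of Schneider's type is not enough here, because the
correction we need is not smooth. We spread it over a random family of Euclidean seminorms, built
from polynomials with zeros of high order.

Section \ref{sec:Prelim} fixes the definitions and lists the classical facts we use. Section
\ref{sec:Main} contains the impossibility results (Theorems \ref{thm:indep}, \ref{thm:first} and
\ref{thm:lower}), followed by the construction (Theorem \ref{thm:exist}). Section \ref{sec:Conc}
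discusses what remains open.

\section{Preliminaries}\label{sec:Prelim}

We keep to the setting of \cite{ABCF}, with domain $[0,1]$ and real values.

\subsection{Algorithmic concepts}

Let $0<\delta<1$. A tuple $(t_1,\dots,t_m)$ is \emph{$\delta$-separated} if $|t_i-t_j|\ge\delta$
for all $i\ne j$. A \emph{$\delta$-algorithm} $A$ with $m$ steps consists of a point $t_1\in[0,1]$
and Borel maps $t_i\colon\R^{i-1}\to[0,1]$, $2\le i\le m$, such that
\[
\big(t_1,\,t_2(y_1),\dots,t_m(y_1,\dots,y_{m-1})\big)
\]
is $\delta$-separated for every $y$. Run on a function $f$, it observes the vector
$A^m_Y(f)=(y_1,\dots,y_m)$ defined by $y_i=f(t_i(y_1,\dots,y_{i-1}))$. A \emph{performance
measure} is a Borel function of this vector, such as its least coordinate. Two algorithms have the
same law of performance for every measure exactly when their observed vectors have the same law.
Randomised algorithms are covered by conditioning on their internal randomness, which is independent
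of $f$.

\subsection{Probability concepts}

Our processes are random elements of $C[0,1]$, with the supremum norm $\|\cdot\|$. We call $f$
\emph{constant} if almost all its paths are constant functions. It has \emph{finite $p$-th moment}
if $\E\|f\|^p<\infty$. When the paths lie in a fixed finite-dimensional space, this is equivalent
to $\E|f(t)|^p<\infty$ for every $t$.

An even function $\Psi$ on a real vector space, with $\Psi(0)=0$, is \emph{negative definite} if
$\sum_{i,j}z_iz_j\Psi(x_i-x_j)\le0$ for all vectors $x_i$ and all real $z_i$ with sum zero. The
property is preserved by mixtures and by composition with linear maps. The function $|x|^\alpha$ on
$\R$ has it for $0<\alpha\le2$. We use the theorems of Schoenberg and Bochner \cite{BCR} in the
following form. If $V$ is finite-dimensional and $\Psi$ is continuous and negative definite on the
dual $V^*$, there is a random element $f$ of $V$ with
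\begin{equation}\label{eq:bochner}
\E e^{i\ell(f)}=e^{-\Psi(\ell)},\qquad \ell\in V^*.
\end{equation}
If $\Psi$ is homogeneous of degree $\alpha$, then $f$ is \emph{symmetric $\alpha$-stable} and has
finite moments of all orders $p<\alpha$.

\subsection{Polynomial concepts}

We need three classical inequalities \cite{Che,DL}.
\begin{itemize}
\item (Jackson) If $g\in C^q[-R,R]$ and $d\ge2q$, some polynomial of degree at most $d$ is within
$(\pi R/d)^q\sup|g^{(q)}|$ of $g$ on $[-R,R]$.
\item (Markov) If $\deg g\le d$, then $\sup_J|g'|\le2d^2\sup_J|g|$ for each interval $J$ of length
one.
\item (Chebyshev) If $\deg g\le d$ and $|t|\ge R$, then $|g(t)|\le(2|t|/R)^d\sup_{[-R,R]}|g|$.
\end{itemize}
We also use that a polynomial which is non-negative on $\R$ is the squared modulus of a complex
polynomial.

\section{Main results}\label{sec:Main}

\begin{dfn}
A process $f$ has the \emph{No-Free-Lunch property at resolution $\delta$}, written \NFL, if for
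every $m$ the law of $A^m_Y(f)$ is the same for all $\delta$-algorithms $A$ with $m$ steps. For
$p\ge0$, we let $d^*(\delta,p)$ be the least $d$ such that some non-constant random polynomial of
degree at most $d$ has finite $p$-th moment and satisfies \NFL. If there is no such $d$, we set
$d^*(\delta,p)=\infty$.
\end{dfn}

An adaptive algorithm can reach uncountably many points, so the reduction to finite-dimensional
distributions requires an argument.

\begin{lemma}\label{lem:adapt}
A process with continuous paths satisfies \NFL\ if and only if, for every $m$, the law of
$(f(t_1),\dots,f(t_m))$ is the same for all $\delta$-separated tuples, taken in any order.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency we prove the following by induction on $m$, for every process
with continuous paths and every $S\subset[0,1]$: if all $\delta$-separated $m$-tuples in $S$ give
the law $\nu$, then so does every $m$-step $\delta$-algorithm with points in $S$. This is trivial
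for $m=1$.

Let $t_1$ be the first point of the algorithm and $S'=\{t\in S:|t-t_1|\ge\delta\}$. Let $P_y$ be a
regular conditional law of $f$ given $f(t_1)=y$, and $\nu_y$ the conditional law under $\nu$ of the
last $m-1$ coordinates given the first. Each $\delta$-separated $(m-1)$-tuple in $S'$ gives the law
$\nu_y$ under $P_y$, for almost every $y$. One exceptional set serves for a countable dense family
of tuples, and hence for all tuples, by continuity of the paths. For any other $y$, apply the
induction hypothesis to $P_y$, $S'$ and the remaining steps of the algorithm. Then integrate in
$y$.
\end{proof}

\begin{examples}
Two standard constructions explain the choice of setting.
\begin{enumerate}
\item Let $\theta_1,\dots,\theta_n$ be $C^\infty$ functions with $\sum\theta_l^2=1$ on $[0,1]$,
each supported in an interval shorter than $\delta$, and let the $\xi_l$ be independent standard
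Gaussian variables. The process $\sum\xi_l\theta_l$ takes independent standard Gaussian values at
$\delta$-separated points, so it satisfies \NFL. Thus smoothness, finite dimension and moments of
all orders do not force constancy.
\item If algorithms are confined to a fixed grid of $n+1$ points, we may interpolate independent
standard Gaussian values by a polynomial of degree $n$. All algorithms then perform alike, and all
moments are finite. The obstructions below come from the freedom to move the points continuously.
\end{enumerate}
\end{examples}

We begin with independent values. The first example has no analytic counterpart in finite
dimension, however heavy the tails.

\begin{theorem}\label{thm:indep}
Let $0<\delta<1$ and let $f$ take values in a finite-dimensional space $V$ of real-analytic
functions on $[0,1]$. If $f(s)$ and $f(t)$ are independent whenever $|s-t|\ge\delta$, then $f$ is
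almost surely equal to a deterministic function.
\end{theorem}

\begin{proof}
Take two non-degenerate intervals in $[0,1]$ at distance at least $\delta$. By analyticity and
finite dimension, they contain finite sets $S$ and $S'$ such that, for some $\kappa\ge2$,
\[
\|g\|\le\kappa\max_S|g|\quad\text{and}\quad\|g\|\le\kappa\max_{S'}|g|\qquad(g\in V).
\]
By independence, $\tau(R)=|S||S'|\,P\{\|f\|>R\}$ satisfies $\tau(\kappa R)\le\tau(R)^2$. We iterate
as in Fernique \cite{Fer}: if $\tau(R)\le1/2$, then $\tau(\kappa^jR)\le2^{-2^j}$ for all $j$. Hence
$\E\|f\|^2<\infty$. The function $\Cov(f(s),f(t))$ is analytic on $[0,1]^2$ and vanishes on an open
set, so it also vanishes on the diagonal.
\end{proof}

For the NFL property itself, a first moment is enough.

\begin{theorem}\label{thm:first}
Let $0<\delta<1$ and let $f$ take values in a finite-dimensional space $V$ of real-analytic
functions on $[0,1]$. If $\E\|f\|<\infty$ and $f$ satisfies \NFL, then $f$ is constant.
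\end{theorem}

\begin{proof}
The function $s\mapsto\E[f(s)\arctan f(0)]$ belongs to $V$. It is constant on $[\delta,1]$, hence
on $[0,1]$. For $s\ge\delta$, the variables $X=f(0)$ and $Y=f(s)$ therefore satisfy
$\E[(X-Y)\arctan X]=0$. Since $(X,Y)$ and $(Y,X)$ have the same law,
\[
\E[(X-Y)(\arctan X-\arctan Y)]=0,
\]
and $X=Y$ almost surely. Using all rational $s\in[\delta,1]$ and analyticity, we see that almost
all paths are constant.
\end{proof}

Without a first moment we can still argue conditionally. A polynomial of low degree is seldom small
at many points while being large elsewhere.

\begin{theorem}\label{thm:lower}
Let $0<\delta<1/2$, $n=\lceil1/\delta\rceil-1$ and $0\le p<1$. Let $f$ be a random polynomial of
degree at most $d\le n^2/(1-p)$, with finite $p$-th moment. If $f$ satisfies \NFL, it is constant.
\end{theorem}

\begin{proof}
We may assume $d\ge1$. We have $n\ge2$ and $n\delta<1$, so there are non-degenerate closed
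intervals $J_0,\dots,J_n\subset[0,1]$ at mutual distances at least $\delta$.

Let $g\ne0$ have degree at most $d$. For $1\le i\le n$, let $Z_i$ be the multiset of its complex
roots at distance less than $\delta/2$ from $J_i$, and $k_i=|Z_i|$. Then $\sum k_i\le d$. For
$t\in J_i$, the maximum of $|\cdot-z|$ on $[0,1]$ is at most $2$ if $z\in Z_i$, and at most
$(1+2/\delta)|t-z|$ for any other root $z$. Therefore
\[
|g(t)|\ge\kappa\|g\|\prod_{z\in Z_i}|t-z|\quad(t\in J_i),\qquad\kappa=(1+2/\delta)^{-d}.
\]
Fix $K>0$ and put $x=K/(\kappa\|g\|)$. If $x<1$, the set $\{t\in J_i:|g(t)|\le K\}$ is empty when
$k_i=0$, and has measure at most $2d\,x^{1/k_i}$ otherwise. When all $k_i$ are positive,
$\sum1/k_i\ge n^2/d\ge1-p$. It follows that
\[
\operatorname{Leb}\{t\in J_1\times\dots\times J_n:\ \max_i|g(t_i)|\le K\}\le(2d)^nx^{1-p},
\]
and this is trivially true when $x\ge1$ as well. By Fubini's theorem,
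\[
\int_{J_1\times\dots\times J_n}\E\big[\|f\|\,\ind_{\{\max_i|f(t_i)|\le K\}}\big]\,dt
\le(2d)^n(K/\kappa)^{1-p}\,\E\|f\|^p<\infty .
\]
Choose $t$ for which the integrand is finite for every integer $K$. Then
\[
s\mapsto\E\big[f(s)\operatorname{sgn}(f(t_1)-f(t_2))\,\ind_{\{\max_i|f(t_i)|\le K\}}\big]
\]
is a polynomial. By \NFL\ it is constant on $J_0$, so it takes the same value at $t_1$ and $t_2$.
Letting $K\to\infty$ gives $\E|f(t_1)-f(t_2)|=0$. By \NFL\ again, $f(0)=f(s)$ almost surely for
each $s\ge\delta$, and $f$ is constant.
\end{proof}

The rest of the section is devoted to the construction. We first build a random curve $\chi$ in
$\R^N$ for which $\E|\sum a_i\chi(t_i)|^\alpha$ does not depend on the separated points $t_i$.
Replacing $\chi$ by a polynomial curve $\tilde\chi$ creates a small error. We cancel it exactly,
for one point, then for two, and so on, by modifying the function $|x|^\alpha$ in a way that depends
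on the curve. The modification is small enough to preserve negative definiteness, and
(\ref{eq:bochner}) then supplies the polynomial.

Fix $0<\delta<1/2$ and $1/2\le\alpha<1$. Put
\[
L=\lceil40/\delta\rceil>80,\qquad N=4L,\qquad r=6L,\qquad I=[-25,L+25],
\]
and let $k$ be the least even integer with $k(1-\alpha)\ge r$. Then $k\alpha\ge r$ too. We shall
work on $[0,L]$ and rescale at the end. Let $q\ge k$ be an integer and $\eps=e^{-q}$.

\emph{Convention on constants.} The letter $C$ denotes a number, changing from line to line, which
is at most $(qe^k)^{L^{c_1}}$ for some absolute integer $c_1\ge1$. Examples are $L^{kL}$, $q^r$,
$r^r$ and $N^r$. The class is closed under sums, products and powers with exponent polynomial in
$L$. Consequently Leibniz's rule and the chain rule, up to order $r$ and in at most $2N$ variables,
cost only a factor $C$. At a fixed finite number of places we assume that $C\eps\le1$. If $c_1$ is
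the largest exponent involved, all these assumptions hold for
\begin{equation}\label{eq:q}
q=4kL^{2c_1},
\end{equation}
because then $L^{c_1}(k+\log q)\le L^{c_1}(k+\sqrt q)\le q$.

All cut-offs will be made from the distribution function $\sigma$ of a sum of $3q$ independent
variables uniform on $[0,1/(3q)]$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The
derivative of each uniform density is a measure of total variation $6q$, so
$|\sigma^{(n)}|\le(6q)^n$ for $n\le2q$. Define
\[
\psi(u)=\sigma(6-|u|),\qquad B(u)=\psi(u)+(1-\psi(u))u^{-k},\qquad b(u)=u^kB(u),
\]
with $B(0)=1$. For $|u|\le5$ we have $\psi=1$ and $b=u^k$. For $|u|\ge5$ we have $b\ge1$. For
$|u|\ge6$ we have $\psi=0$ and $b=1$.

\begin{lemma}\label{lem:blocks}
Let $d_0=2000qL$.
\begin{enumerate}
\item[(a)] There are polynomials $\tilde\psi,\tilde B$ of degree at most $2d_0$ which are within
$C\eps$ of $\psi,B$ in $C^r[-8L,8L]$.
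\item[(b)] For the integers $l\in I$ there are functions $\theta_l\colon I\to\mathbb C$, with $C^r$
norm at most $C$, such that $\theta_l$ vanishes outside $(l-6,l+6)$ and $\sum_l|\theta_l|^2=1$.
Each $\theta_l$ is within $C\eps$ in $C^r(I)$ of a complex polynomial $\tilde\theta_l$ of degree at
most $d_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_l(t)=\sigma(t-l+1)-\sigma(t-l)$. These functions are non-negative, vanish outside
$(l-1,l+1)$, and add up to $1$ on $I$. For $n\le2q$ and $|u|\ge5$, the $n$-th derivative of
$u^{-k}$ is at most $q^n$ in absolute value. So the $n$-th derivatives of $\psi$, $B$ and $\phi_l$
are bounded by $2(7q)^n$. Note that $2(7q)^q(8\pi L/d_0)^q\le\eps^2$.

For (a), apply Jackson's inequality to $\psi^{(r)}$ and $B^{(r)}$, and integrate $r$ times.

For (b), Jackson's inequality gives $\tilde\phi_l$ of degree at most $d_0$ within $\eps^2$ of
$\phi_l$ on $[-8L,8L]$. The polynomial
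\[
\tilde\phi_l(t)+\eps^2+2\big(t/(4L)\big)^{d_0}
\]
is non-negative on that interval, and also outside it by Chebyshev's inequality. Write it as
$|\tilde\theta_l|^2$. On $[-2L,2L]$ it is within $3\eps^2$ of $\phi_l$. Hence
$|\tilde\theta_l|\le2$ on $[-2L,2L]$, $|\tilde\theta_l|\le2\eps$ on $[-2L,2L]\setminus(l-1,l+1)$,
and $|\sum_l|\tilde\theta_l|^2-1|\le C\eps$ on $I$. By Markov's inequality these three bounds hold
for the first $r$ derivatives too, up to a factor $C$. The vector
$(\psi(t-l)\tilde\theta_l(t))_l$ is thus within $C\eps$ of $(\tilde\theta_l)_l$ in $C^r(I)$, and its
squared length is within $C\eps$ of $1$ in $C^r(I)$. Divide it by its length to obtain
$(\theta_l)_l$.
\end{proof}

Let $\omega$ be a Poisson process with Lebesgue intensity on $[-20,L+20]\times(0,1]$. We
\emph{retain} a point $(s,\eta)$ if no other point $(s',\eta')$ has $|s-s'|\le12$. This is Mat\'ern's
hard-core rule \cite{Mat}. List the retained points as $(s_i,\eta_i)$, with $s_1<s_2<\cdots$. There
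are at most $(L+40)/12+1$ of them. The curve $\chi=\chi_\omega\colon I\to\R^N$ has as coordinates
the real and imaginary parts of
\[
\theta_l(t)\prod_jb(t-s_j),\qquad l\in I\cap\mathbb Z,
\]
together with two \emph{local coordinates} for each retained point,
\[
\eta_i^{k}\,\psi(t-s_i)\prod_{j\ne i}b(t-s_j)\qquad\text{and}\qquad
\eta_i^{k-1}(t-s_i)\,\psi(t-s_i)\prod_{j\ne i}b(t-s_j).
\]
These are fewer than $N$ in all, and the remaining coordinates are zero. The curve $\tilde\chi$ is
defined in the same way from $\tilde\theta_l$, $\tilde\psi$ and $\tilde b(u)=u^k\tilde B(u)$. Its
coordinates are polynomials of degree at most
\begin{equation}\label{eq:d}
d=3Ld_0=6000\,qL^2,
\end{equation}
with coefficients bounded uniformly in $\omega$. The local scale of both curves is
\[
\lambda(t)=\min\Big\{1,\ \min_i\max\{|t-s_i|,\eta_i\}\Big\}.
\]
Call $t=(t_1,\dots,t_m)$ \emph{admissible} if $-2<t_1<\dots<t_m<L+2$ and all gaps exceed $36$. In
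that case $m\le L$.

\begin{lemma}\label{lem:curve}
\begin{enumerate}
\item[(a)] For all $\omega$, all $t\in I$ and $0\le n\le r$,
\[
|\chi(t)|\ge\lambda(t)^k,\qquad|\chi^{(n)}(t)|\le C\lambda(t)^{k-n},\qquad
|(\tilde\chi-\chi)^{(n)}(t)|\le C\eps\lambda(t)^{k-n}.
\]
\item[(b)] For an admissible tuple, the vectors $\chi(t_i)$ are pairwise orthogonal. Their lengths
are independent, with a common law that does not depend on the tuple. Moreover,
$P\{\lambda(t_i)\le x_i\text{ for all }i\}\le\prod_i2x_i^2$ for all $x_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most one $s_i$ lies in $(t-6,t+6)$. If there is none, $|\chi(t)|=1$. Otherwise, with $u=t-s_i$,
\begin{equation}\label{eq:length}
|\chi(t)|^2=b(u)^2+\psi(u)^2\eta_i^{2k-2}(\eta_i^2+u^2).
\end{equation}
This gives the lower bound in (a).

Each coordinate is a product of two factors. The first is $\prod_j\eta_j^{k-e_j}(t-s_j)^{e_j}$,
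with $e_j\in\{0,1,k\}$, and is the same for $\chi$ and $\tilde\chi$. If $|t-s_j|<1$, which happens
for at most one $j$, the $n$-th derivative of its $j$-th term is at most $k^n\lambda(t)^{k-n}$. If
this happens for no $j$, then $\lambda(t)=1$. In both cases the $n$-th derivative of the first
factor is at most $C\lambda(t)^{k-n}$. The second factor is a product of at most $L$ translates of
$\theta_l,\psi,B$. Its $C^r$ norm is at most $C$, and by Lemma \ref{lem:blocks} it changes by at
most $C\eps$ in that norm on passing to $\tilde\chi$. This proves (a).

Each coordinate of $\chi$ is supported in an interval of length $12$, which gives orthogonality. By
(\ref{eq:length}), $|\chi(t)|$ is a fixed function of the Poisson points with $|s-t|<18$, translated
by $-t$. For an admissible tuple these strips are disjoint and lie in the window, which proves the
statement on lengths. Finally, for $x<1$ the event $\lambda(t)\le x$ requires a Poisson point in
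$[t-x,t+x]\times(0,x]$. These rectangles are disjoint and have area $2x^2$, and indices with
$x_i\ge1$ can be ignored.
\end{proof}

We record two consequences. Let $t$ be admissible and $a\in\R^m$. First,
\begin{equation}\label{eq:Psi0}
\E\Big|\sum_ia_i\chi(t_i)\Big|^\alpha=\E\Big(\sum_ia_i^2X_i^2\Big)^{\alpha/2}=:\Psi_0(a),
\end{equation}
where the $X_i$ are independent copies of $|\chi(0)|$. This is symmetric in $a$ and does not involve
$t$. Second, put $x^\tau=\sum_ia_i((1-\tau)\chi+\tau\tilde\chi)(t_i)$ for $0\le\tau\le1$, and
$\Lambda=\max_i|a_i|\lambda(t_i)^k$. Orthogonality gives $|x^0|\ge\Lambda$, so
\begin{equation}\label{eq:size}
|x^1-x^0|\le C\eps\Lambda,\qquad\Lambda/2\le|x^\tau|\le C\Lambda .
\end{equation}

The error to be cancelled is
\[
H_0(a,t)=\E\Big|\sum_ia_i\tilde\chi(t_i)\Big|^\alpha-\Psi_0(a).
\]
A \emph{correction} is a jointly measurable family $F=(F_\omega)$ of even functions on $\R^N$,
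homogeneous of degree $\alpha$. If they are $C^\rho$ away from $0$, we write $\|F\|_\rho$ for the
supremum, over $\omega$ and the unit sphere, of the absolute values of their partial derivatives of
order at most $\rho$. The effect of a correction is
\[
TF(a,t)=\E F_\omega\Big(\sum_ia_i\tilde\chi_\omega(t_i)\Big).
\]
Both $H_0$ and $TF$ are defined for admissible tuples of every length, and vanish on the empty
tuple. Setting $a_j=0$ amounts to deleting $t_j$.

Write $\R_*=\R\setminus\{0\}$. For $a\in\R_*^m$ let
\[
\mu=\min_i|a_i|,\qquad w_i=(\mu/|a_i|)^{1/k}\le1,\qquad W(a)=\mu^\alpha\prod_iw_i^2 .
\]
A \emph{scaled derivative} of order $|\gamma|+|\beta|$ is an operator
$D=a^\gamma w^\beta\partial_a^\gamma\partial_t^\beta$, in multi-index notation. Its coefficients are
not differentiated, so at each point it is an ordinary partial derivative in rescaled variables.
Finally, $\Delta_jH$ denotes $H$ minus the function obtained from it by setting $a_j=0$.

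The next two lemmas are the core of the proof. The first bounds the errors by $W$, and the second
shows that errors bounded by the same $W$ can be corrected.

\begin{lemma}\label{lem:error}
Let $\rho<r$, and let $F$ be a correction with $\|F\|_{\rho+1}<\infty$. Then $TF$ and $H_0$ are
$C^\rho$ for $a\in\R_*^m$ and $t$ admissible. At a point where $|a_j|=\mu$, every scaled derivative
of order at most $\rho$ satisfies
\[
|D\Delta_jTF|\le C\|F\|_{\rho+1}W(a),\qquad|D\Delta_jH_0|\le C\eps\,W(a).
\]
\end{lemma}

\begin{proof}
By homogeneity assume $\mu=1$ at the point considered, and $\|F\|_{\rho+1}=1$. Put
\[
x=\sum_ia_i\tilde\chi(t_i),\qquad y=a_j\tilde\chi(t_j),\qquad x'=x-y,\qquad
z_i=\lambda(t_i)/w_i,\qquad Z=\max_iz_i.
\]
Then $|a_i|\lambda(t_i)^k=z_i^k$ and $z_j\le1$. By (\ref{eq:size}), $Z^k/2\le|x|\le CZ^k$. By Lemma
\ref{lem:curve}(a), a scaled derivative of $a_i\tilde\chi(t_i)$ with $n$ differentiations in $t$ is
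at most $Cz_i^{k-n}\le CZ^{k-n}$. The derivatives of $F_\omega$ of order $h$ at $x$ are at most
$|x|^{\alpha-h}$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
|D[F_\omega(x)]|\le CZ^{k\alpha-|\beta|}.
\end{equation}
Since $k\alpha\ge r$ and $Z\le\max_i1/w_i$, this is bounded uniformly in $\omega$, and locally
uniformly in $(a,t)$. We may thus differentiate under the expectation.

If $Z\le1$, then (\ref{eq:chain}) and the same bound for $x'$ give
$|D[F_\omega(x)-F_\omega(x')]|\le C$. (For $m=1$ the second term is zero.)

If $Z>1$, the maximum is attained at an index other than $j$. By (\ref{eq:size}),
$Z^k/2\le|x'+\tau y|\le CZ^k$ for $0\le\tau\le1$. We differentiate the identity
\[
F_\omega(x)-F_\omega(x')=\int_0^1\langle\nabla F_\omega(x'+\tau y),y\rangle\,d\tau .
\]
The scaled derivatives of $x'+\tau y$ are at most $CZ^k$, and those of $y$ are at most $C$. Hence
$|D[F_\omega(x)-F_\omega(x')]|\le CZ^{-\kappa}$, where $\kappa=k(1-\alpha)\ge6m$.

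By Lemma \ref{lem:curve}(b), $P\{Z\le z\}\le2^mz^{2m}\prod w_i^2$. Combining the two cases,
\[
|D\Delta_jTF|\le C\,\E\min\{1,Z^{-\kappa}\}
=C\int_1^\infty\kappa z^{-\kappa-1}P\{Z\le z\}\,dz\le C\prod_iw_i^2 .
\]

For $H_0$, use the notation of (\ref{eq:size}) and put $e=(x^1-x^0)/\eps$. Then
\[
|x^1|^\alpha-|x^0|^\alpha=\eps\int_0^1F^*(x^\tau,e)\,d\tau,\qquad
F^*(x,e)=\alpha|x|^{\alpha-2}\langle x,e\rangle .
\]
For each $\tau$, repeat the argument with $F^*$ in place of $F_\omega$ and the curve
$((1-\tau)\chi+\tau\tilde\chi,\ (\tilde\chi-\chi)/\eps)$ in $\R^{2N}$ in place of $\tilde\chi$. The
$n$-th derivative of this curve is again at most $C\lambda^{k-n}$. By (\ref{eq:size}), $F^*$ is only
differentiated at points with $|e|\le C|x|$, where its derivatives of order $h$ are at most
$C|x|^{\alpha-h}$. All the estimates are unchanged.
\end{proof}

For $1\le m\le L$, let $U_m$ be the set of $m$-tuples satisfying
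\[
t_1>-2+m/L,\qquad t_m<L+2-m/L,\qquad t_{i+1}-t_i>36+m/L .
\]
Let $U_m^+$ be the larger set of $m$-tuples obtained by replacing the margin $m/L$ by $(m-1)/L$. All
these tuples are admissible. Deleting a point from a tuple in $U_m^+$ leaves a tuple in $U_{m-1}$,
where $U_0$ consists of the empty tuple.

\begin{lemma}\label{lem:correct}
Let $1\le m\le L$ and $\rho\le r$. Let $H$ be a $C^\rho$ function on $\R_*^m\times U_m^+$, even and
homogeneous of degree $\alpha$ in $a$. Suppose that $|DH|\le W(a)$ for all scaled derivatives of
order at most $\rho$. Then there is a correction $F$ with $\|F\|_\rho\le C$ such that $TF=H$ on
$\R_*^m\times U_m$, and $TF=0$ on all admissible tuples with fewer than $m$ points.
\end{lemma}

\begin{proof}
Each of the $m+1$ inequalities defining $U_m^+$ has the form $g(t)>0$, where $g$ is the difference
of its two sides. Multiply $H$ by the corresponding factors $\sigma(2Lg(t)-1)$ and extend it by zero
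to all $t\in\R^m$. This leaves $H$ unchanged on $U_m$. Since $w_i\le1$, we still have
$|DH|\le CW(a)$.

Let $\Omega_m$ be the event that $\omega$ has exactly $m$ points, all of them retained. We set
$F_\omega=0$ outside $\Omega_m$. On $\Omega_m$ we use the variables
\begin{equation}\label{eq:uv}
u_i=a_i\eta_i^k,\qquad v_i=u_i(t_i-s_i)/\eta_i ,
\end{equation}
which give a bijection $(a,t)\leftrightarrow(u,v)$ of $\R_*^m\times\R^m$. Define
\begin{align*}
\Gamma_R&=\{(u,v)\in\R_*^m\times\R^m:\ |u_i|\le R|u_j|,\ |v_i|\le R|u_i|\ \text{for all }i,j\},\\
\zeta_R(u,v)&=\prod_{i,j}\sigma(R+1-|u_i/u_j|)\prod_i\sigma(R+1-|v_i/u_i|).
\end{align*}
The function $\zeta_R$ equals $1$ on $\Gamma_R$ and vanishes outside $\Gamma_{R+1}$. Extended by
zero, it is $C^r$ on $\R^{2m}\setminus\{0\}$. For $1\le R\le4$, its derivatives up to order $r$ are
at most $C$ on the unit sphere. Comparing $u_i$ with $u_j$ for an index with $|a_j|=\mu$, we see
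that
\begin{equation}\label{eq:eta}
(u,v)\in\Gamma_3\quad\Longrightarrow\quad|u_i|\le3\mu\ \text{ and }\ \eta_i\le3w_i\ \text{ for all }i.
\end{equation}

\emph{First step: distributing $H$ among the configurations.} Let $K(u,v)=|u|^\alpha\zeta_2(u,v)$. On
$\Omega_m$ the ordered points have density $e^{-L-40}$. If $t$ is admissible and $K(u,v)\ne0$, then
$|s_i-t_i|\le3$. So the $s_i$ are automatically increasing, inside the window, and more than $12$
apart. Since $\int\sigma(3-|\tau|)\,d\tau=5$, integration in $s$ gives
\[
\E[\ind_{\Omega_m}K(u,v)]=5^me^{-L-40}\int_{(0,1]^m}K(u,0)\prod_i\eta_i\,d\eta=:M(a).
\]
We have $a_i\partial_{a_i}=u_i\partial_{u_i}$, so (\ref{eq:eta}) yields $|DM|\le CW(a)$ up to order
$r$. On the box $2^{-1/k}w_i\le\eta_i\le w_i$ we have $\mu/2\le|u_i|\le\mu$, and hence
$K(u,0)\ge(\mu/2)^\alpha$. The integral of $\prod\eta_i$ over this box is at least
$\prod_i(w_i^2/(2k))$. Thus $M\ge W/C$, and the scaled derivatives of $H/M$ up to order $\rho$ are
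at most $C$.

Using (\ref{eq:uv}), define $G_\omega(u,v)=K(u,v)H(a,t)/M(a)$, and extend it by zero to $\R^{2m}$.
It is even, homogeneous of degree $\alpha$, and vanishes outside $\Gamma_3$. For admissible $t$,
\begin{equation}\label{eq:avg}
\E[\ind_{\Omega_m}G_\omega(u,v)]=H(a,t).
\end{equation}
On the part of the unit sphere in $\Gamma_3$ we have $|u_i|\ge1/C$. As $a_i=u_i\eta_i^{-k}$ and
$t_i=s_i+\eta_iv_i/u_i$, derivatives in $(u,v)$ are there combinations of the operators
$a^\gamma\eta^\beta\partial_a^\gamma\partial_t^\beta$, with coefficients at most $C$. By
(\ref{eq:eta}), the derivatives of $G_\omega$ up to order $\rho$ are at most $C$ on the unit sphere.

\emph{Second step: recovering $(u,v)$.} For $x\in\R^N$ let $\hat x\in\R^{2m}$ be the vector of its
local coordinates, those of the first kind being listed first. Let $(u,v)\in\Gamma_5$, and let
$(a,t)$ correspond to it. Then $|t_i-s_i|\le5\eta_i$ and $|t_i-s_j|>6$ for $j\ne i$. So the local
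coordinates of $\sum a_i\chi(t_i)$ are exactly $(u,v)$. Those of $x=\sum a_i\tilde\chi(t_i)$ are
$(u,v)+S(u,v)$, where $S$ is the local part of
\[
\sum_iu_i\,\eta_i^{-k}(\tilde\chi-\chi)(s_i+\eta_iv_i/u_i).
\]
Since $\lambda(t_i)\le5\eta_i$, Lemma \ref{lem:curve}(a) shows that the derivatives of $S$ up to
order $r$ are at most $C\eps$ on the part of the unit sphere in $\Gamma_5$.

Put $\Theta=\mathrm{id}+\zeta_4S$ on $\R^{2m}$. This map is odd and homogeneous of degree one, and
$\Theta-\mathrm{id}$ has Lipschitz constant $C\eps\le1/2$. So $\Theta$ is a bijection, and its
inverse is odd, homogeneous of degree one, and $C^r$ away from $0$. Differentiating
$\Theta\circ\Theta^{-1}=\mathrm{id}$ bounds the derivatives of $\Theta^{-1}$ up to order $r$ by $C$
on the unit sphere. For $(u,v)\in\Gamma_4$ we have
\begin{equation}\label{eq:good}
\hat x=\Theta(u,v)\qquad\text{and}\qquad|x|\le C|u|\le C_*|\hat x|,
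\end{equation}
where $C_*$ is a constant of our class, now fixed. For $x\ne0$ define
\[
F_\omega(x)=G_\omega\big(\Theta^{-1}(\hat x)\big)\,\sigma\big(2C_*|\hat x|/|x|-1\big),
\]
and set $F_\omega(0)=0$. The last factor vanishes unless $|x|\le2C_*|\hat x|$, so $F$ is a correction
with $\|F\|_\rho\le C$.

\emph{Third step: no other tuple is affected.} Let $\omega\in\Omega_m$. Take an admissible tuple with
at most $m$ points and non-zero coefficients, and let $x=\sum a_i\tilde\chi(t_i)$ and
$x^0=\sum a_i\chi(t_i)$. Suppose that $F_\omega(x)\ne0$. Then $y=\Theta^{-1}(\hat x)$ lies in
$\Gamma_3$, and $|x|\le2C_*|\hat x|\le C|y|$. By (\ref{eq:size}),
\[
|\hat x^0-y|\le|x^0-x|+|\Theta(y)-y|\le C\eps|y|.
\]
The first $m$ coordinates of $y$ have absolute value at least $|y|/C$, so $\hat x^0\in\Gamma_4$. In
particular the first $m$ coordinates of $\hat x^0$ are non-zero. Each of the $m$ disjoint intervals
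$(s_i-6,s_i+6)$ must therefore contain a point of the tuple. Hence the tuple has exactly $m$ points,
with $t_i$ in the $i$-th interval. The $i$-th pair of local coordinates of $x^0$ is then
$\psi(t_i-s_i)(u_i,v_i)$. Since $\hat x^0\in\Gamma_4$, we get $|t_i-s_i|\le4\eta_i$. Thus
$\psi(t_i-s_i)=1$ and $(u,v)=\hat x^0\in\Gamma_4$.

This shows that $TF=0$ on tuples with fewer than $m$ points. For $m$ points it shows that
$F_\omega(x)=G_\omega(u,v)$ in all cases: both sides vanish if $(u,v)\notin\Gamma_4$, and they agree
by (\ref{eq:good}) if $(u,v)\in\Gamma_4$. Now (\ref{eq:avg}) gives $TF=H$.
\end{proof}

The last lemma is the perturbation principle of \cite{Sch,Kol}. We include a proof in order to
control its constant.

\begin{lemma}\label{lem:negdef}
There is a constant $C$ such that, for every correction with $C\|F\|_{N+2}\le1$, each function
$|x|^\alpha+F_\omega(x)$ is negative definite on $\R^N$.
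\end{lemma}

\begin{proof}
Let $\phi(x)=\sigma(|x|-1)\sigma(4-|x|)$. The number $\kappa_1=\int_0^\infty\phi(Rx)\,dR/R$ does not
depend on $x\ne0$, and is at least $\log(3/2)$. The function $\phi F_\omega$ is even, compactly
supported, of class $C^{N+2}$, and zero at the origin. By Fourier inversion,
\[
(\phi F_\omega)(x)=\int_{\R^N}(1-\cos\langle x,\xi\rangle)g(\xi)\,d\xi,\qquad
|g(\xi)|\le C\|F\|_{N+2}(1+|\xi|)^{-N-2}.
\]
Replace $x$ by $Rx$ and integrate against $R^{-1-\alpha}dR$. This gives
\[
\kappa_1F_\omega(x)=\kappa_2\int_{\R^N}|\langle x,\xi\rangle|^\alpha g(\xi)\,d\xi,\qquad
\kappa_2=\int_0^\infty\frac{1-\cos R}{R^{1+\alpha}}\,dR\le5 .
\]
By rotation invariance,
$\int|\langle x,\xi\rangle|^\alpha(1+|\xi|)^{-N-2}d\xi=\kappa_3|x|^\alpha$. Taking for $x$ a
coordinate vector and integrating over $[1,2]^N$ shows that $\kappa_3\ge1/C$. So if $C\|F\|_{N+2}\le1$
for a suitable $C$, then $|x|^\alpha+F_\omega(x)$ is a mixture of the functions
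$|\langle x,\xi\rangle|^\alpha$ with a non-negative density.
\end{proof}

We can now complete the construction.

\begin{theorem}\label{thm:exist}
There is an absolute constant $c_0$ with the following property. For all $0<\delta<1/2$ and
$1/2\le\alpha<1$, there is a symmetric $\alpha$-stable random polynomial, of degree at most
$\delta^{-c_0}/(1-\alpha)$, which satisfies \NFL\ on $[0,1]$ and almost all of whose paths are
non-constant.
\end{theorem}

\begin{proof}
We choose corrections $F^1,\dots,F^L$ in turn, so that
\[
H_m=H_0+TF^1+\dots+TF^m
\]
vanishes on $\R_*^i\times U_i$ for all $i\le m$. Put $e_m=\eps+\sum_{i\le m}\|F^i\|_{r-i}$.

Suppose this has been done up to $m-1$. Deleting a point from a tuple in $U_m^+$ gives a tuple on
which $H_{m-1}$ vanishes. Hence $H_{m-1}=\Delta_jH_{m-1}$ on $\R_*^m\times U_m^+$, for every $j$. At
each point choose $j$ with $|a_j|=\mu$. Lemma \ref{lem:error} gives
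\[
|DH_{m-1}|\le Ce_{m-1}W(a)
\]
on that set, for scaled derivatives of order at most $r-m$. Apply Lemma \ref{lem:correct} to
$-H_{m-1}/(Ce_{m-1})$ and scale back. We obtain $F^m$, with $\|F^m\|_{r-m}\le Ce_{m-1}$, which
cancels $H_{m-1}$ on $\R_*^m\times U_m$ and has no effect on shorter tuples. (If $U_m$ is empty,
take $F^m=0$.)

The constant is the same at every step, so $e_L\le(1+C)^L\eps$, which is again of the form $C\eps$.
Since $r-L\ge N+2$, the correction $F=F^1+\dots+F^L$ satisfies $\|F\|_{N+2}\le C\eps$, and Lemma
\ref{lem:negdef} applies to it.

Let $V$ be the space of real polynomials of degree at most $d$, with $d$ as in (\ref{eq:d}). For
$\ell\in V^*$, let $\ell(\tilde\chi_\omega)\in\R^N$ be obtained by applying $\ell$ to each
coordinate, and set
\[
\Psi(\ell)=\E\big[\,|\ell(\tilde\chi_\omega)|^\alpha+F_\omega(\ell(\tilde\chi_\omega))\,\big].
\]
This function is negative definite and homogeneous of degree $\alpha$. It is continuous by dominated
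convergence. Let $g$ be the symmetric $\alpha$-stable element of $V$ given by (\ref{eq:bochner}).
Since $H_L$ vanishes on $\R_*^m\times U_m$,
\begin{equation}\label{eq:cf}
\E\exp\Big(i\sum_ja_jg(t_j)\Big)=\exp(-\Psi_0(a))\qquad(t\in U_m),
\end{equation}
first for $a\in\R_*^m$ and then, by continuity, for all $a\in\R^m$.

Put $f(t)=g(Lt)$. A $\delta$-separated tuple in $[0,1]$, once sorted and multiplied by $L$, has gaps
of at least $40$ and lies in $U_m$. As $\Psi_0$ is symmetric, (\ref{eq:cf}) shows that all
$\delta$-separated $m$-tuples, in any order, give the same law. By Lemma \ref{lem:adapt}, $f$
satisfies \NFL. By (\ref{eq:Psi0}), $\Psi_0(1,-1)>0$. So $f(0)-f(1)$ has a non-degenerate stable law
and is almost surely non-zero.

Finally, (\ref{eq:q}) and (\ref{eq:d}) give $d=24000\,kL^{2c_1+2}$, where $k\le7L/(1-\alpha)$ and
$L\le41/\delta$. Since $\delta<1/2$, this is at most $\delta^{-c_0}/(1-\alpha)$ for an absolute
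$c_0$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\delta<1/2$. Then $d^*(\delta,p)=\infty$ for $p\ge1$, and the bounds (\ref{eq:main}) hold for
$0\le p<1$, with an absolute constant $c$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:first} and \ref{thm:lower} with Theorem \ref{thm:exist} for
$\alpha=(1+p)/2$. One can take $c=c_0+1$.
\end{proof}

On the polynomial of Theorem \ref{thm:exist}, the values seen by a $\delta$-algorithm are
exchangeable and almost surely distinct. Its $m$-th evaluation therefore improves on all the earlier
ones with probability exactly $1/m$, however the point is chosen. An algorithm with no separation
constraint recovers the whole function, and its global minimum, from $d+1$ evaluations.

For random polynomials of bounded degree and $0<\delta<1/2$, the two theorems of \cite{ABCF} thus
extend to different degrees:
\begin{itemize}
\item Independence at distance $\delta$ forces a deterministic function, with no further hypothesis.
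\item \NFL\ forces a constant function under a first moment. Under a moment of order $p<1$ it does so
in degrees up to $(\lceil1/\delta\rceil-1)^2/(1-p)$, and fails to do so from degree
$\delta^{-c}/(1-p)$ on.
\end{itemize}

\section{Conclusion and open questions}\label{sec:Conc}

By \cite{ABCF}, some pair of algorithms can be told apart on every non-constant measurable model. Our
example shows that this may require evaluations closer together than a prescribed distance, even when
the objective is known to be a polynomial of bounded degree. Whether the polynomial structure can be
hidden in this way depends on the tails of its law. The example is built for a given $\delta$, and we
do not propose it as a practical model.

Two questions are left open.
\begin{itemize}
\item For fixed $\delta$, the bounds (\ref{eq:main}) show that $d^*(\delta,p)$ has order exactly
$1/(1-p)$ as $p\uparrow1$. They do not match in $\delta$, and we have not computed the exponent $c$.
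Our construction loses factors exponential in the number of points, which a local construction might
avoid. Is $d^*(\delta,p)$ of order $\delta^{-2}/(1-p)$?
\item The proof of Theorem \ref{thm:lower} shares the $d$ roots of a polynomial among about
$1/\delta$ intervals. On a cube of higher dimension the zeros form hypersurfaces, and one of them can
pass near many separated points. What replaces the quadratic lower bound there?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABCF} A.~Alabert, A.~Berti, R.~Caballero and M.~Ferrante. No-Free-Lunch theorems in the
continuum. \emph{Theoret. Comput. Sci.} 600 (2015), 98--106. We refer to the version
arXiv:1409.2175 of September 2014.

\bibitem{AT} A.~Auger and O.~Teytaud. Continuous lunches are free plus the design of optimal
optimization algorithms. \emph{Algorithmica} 57 (2010), 121--146.

\bibitem{BCR} C.~Berg, J.~P.~R.~Christensen and P.~Ressel. \emph{Harmonic Analysis on Semigroups}.
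Springer, 1984.

\bibitem{Che} E.~W.~Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Fer} X.~Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris
S\'er. A} 270 (1970), 1698--1699.

\bibitem{IT} C.~Igel and M.~Toussaint. A No-Free-Lunch theorem for non-uniform distributions of
target functions. \emph{J. Math. Model. Algorithms} 3 (2004), 313--322.

\bibitem{Kol} A.~Koldobsky. Inverse formula for the Blaschke--Levy representation with applications
to zonoids and sections of star bodies. arXiv:math/9605212, 1996.

\bibitem{LM} A.~J.~Lockett and R.~Miikkulainen. A probabilistic reformulation of No Free Lunch:
continuous lunches are not free. \emph{Evol. Comput.} 25 (2017), 503--528.

\bibitem{Mar} D.~J.~Marcus. Non-stable laws with all projections stable. \emph{Z. Wahrsch. Verw.
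Gebiete} 64 (1983), 139--156.

\bibitem{Mat} B.~Mat\'ern. \emph{Spatial Variation}, 2nd edition. Springer, 1986.

\bibitem{McD} J.~McDermott. When and why metaheuristics researchers can ignore ``No Free Lunch''
theorems. arXiv:1906.03280, 2019.

\bibitem{RVW} J.~E.~Rowe, M.~D.~Vose and A.~H.~Wright. Reinterpreting No Free Lunch. \emph{Evol.
Comput.} 17 (2009), 117--129.

\bibitem{Sch} R.~Schneider. Zonoids whose polars are zonoids. \emph{Proc. Amer. Math. Soc.} 50
(1975), 365--368.

\bibitem{SVW} C.~Schumacher, M.~D.~Vose and L.~D.~Whitley. The No Free Lunch and problem description
length. In \emph{Proceedings of GECCO 2001}, 565--570.

\bibitem{WM} D.~H.~Wolpert and W.~G.~Macready. No Free Lunch theorems for optimization. \emph{IEEE
Trans. Evol. Comput.} 1 (1997), 67--82.

\end{thebibliography}

\end{document}
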